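# The Exact Asymptotic Error of Integral Penalty Methods for the Trigonometric Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies uniform approximation of a continuous periodic function by trigonometric polynomials of degree $n$, when the maximum error is replaced by the integral of a penalty. First, the penalty may be any even, convex, continuously differentiable function that vanishes at zero but not at the optimal error. Every minimizer is then within a factor $(2/\pi+o(1))\log n$ of optimal, uniformly over all such penalties. Next, we show that the auxiliary cost function of Jiang, Teo and Yan attains the constant $2/\pi$ in the worst case. This holds for fixed parameters, however close its level is to the optimal value. The exact constant is also found for the $L_q$ method, for each fixed $1<q<\infty$. If the normalized auxiliary cost is at most $n^{-\kappa}$, $0\le\kappa<1$, each constant is multiplied by exactly $1-\kappa$. Two examples treat algebraic polynomials.

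**Keywords**—Minimax, Constraint transcription, Smoothing function, Lebesgue constant, Error bounds.

## 1. INTRODUCTION

Consider the minimax approximation problem
$$\alpha^\star=\min_{p\in\mathcal T_n}\max_{y}|F(y)-p(y)|,\tag{1}$$
where $F$ is real, continuous and $2\pi$-periodic, and $\mathcal T_n$ is the space of real trigonometric polynomials of degree at most $n$. Write $\|\cdot\|$ for the maximum norm and $\langle\cdot\rangle$ for the mean over a period. An integral penalty method replaces (1) by
$$J=\min_{p\in\mathcal T_n}\langle\psi(p-F)\rangle .\tag{2}$$
We work under two conditions.

ASSUMPTION (A1). *The penalty $\psi$ is even, convex and continuously differentiable, and $\psi(0)=0$.*

ASSUMPTION (A2). *The number $E>0$ satisfies $\alpha^\star\le E$ and $\psi(E)>0$.*

Whenever $J>0$, one may take $E=\alpha^\star$.

Jiang, Teo and Yan [1] solve minimax problems by means of the constraint transcription of [2]. Their Example 1 is the algebraic version of (1), and the corresponding penalty is
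$$\psi(s)=g_\varepsilon(s-\alpha)+g_\varepsilon(-s-\alpha)=g_\varepsilon(|s|-\alpha),\qquad 0<\varepsilon\le\alpha .\tag{3}$$
Here $g_\varepsilon(t)$ equals $0$, $(t+\varepsilon)^2/(4\varepsilon)$ and $t$ for $t\le-\varepsilon$, $|t|\le\varepsilon$ and $t\ge\varepsilon$, respectively. This penalty was proposed as an alternative to the $L_q$ method $\psi(s)=|s|^q$ of [3,4]. Lemma 2 of [1] shows that the minimizer has error below $\alpha$ once the auxiliary cost falls below $\varepsilon^2/(32M_1)$, where $M_1$ bounds the derivative of the error. When $M_1$ is of order $n$, the cost must therefore be of order $1/n$. It is natural to ask how good the minimizer is at a larger cost, and whether (3) does better there than other penalties.

For $0\le\kappa<1$, define
$$\Lambda_n(\psi,E,\kappa)=\sup\frac{\|F-p\|}{E}.\tag{4}$$
The supremum is over all continuous $F$ with $\alpha^\star\le E$ and $J\le n^{-\kappa}\psi(E)$, and all minimizers $p$ of (2). For $\kappa=0$ the condition on $J$ is automatic, and (4) is the Lebesgue constant of the method.

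For least squares, the minimizer is a Fourier sum, and Fejér's formula gives $\Lambda_n\sim(4/\pi^2)\log n$ when $\kappa=0$; see [5]. For other penalties the minimizer depends nonlinearly on $F$. The best general published bound known to us goes back to Jackson [6] and follows from Nikolskii's inequality [7]. It is $O(n^{1/q})$ for the $L_q$ method, and the same argument gives $O(n)$ for (3). The error of best $L_1$ approximants is studied in [8], but from the viewpoint of localization. The constant $2/\pi$ is familiar from linear interpolation; see [9] and its references.

Let $m_r=\langle|\cos|^r\rangle$. For fixed $\kappa$, we prove that
$$\Lambda_n\le\Big(\frac2\pi(1-\kappa)+o(1)\Big)\log n\qquad\text{uniformly under (A1) and (A2)},\tag{5a}$$
$$\Lambda_n\sim\frac2\pi(1-\kappa)\log n\qquad\text{for (3), with fixed }\varepsilon,\alpha\text{ and }E>\alpha-\varepsilon,\tag{5b}$$
$$\Lambda_n\sim\frac2\pi\,m_{q-1}(1-\kappa)\log n\qquad\text{for }\psi=|s|^q,\text{ with fixed }1<q<\infty.\tag{5c}$$
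Thus (3) is asymptotically the worst of all admissible penalties in this measure, and every $L_q$ method is strictly better. For $q=2$ and $\kappa=0$, (5c) is Fejér's formula.

Several classical ideas enter the proofs. The zero count in Lemma 2 is a Jensen argument in the manner of Erdős and Turán [10]. The passage from the width of a domain to a growth rate is modelled on Ahlfors' distortion theorem [11]. The construction uses Bode's gain–phase relation [12] and a simple case of the Logvinenko–Sereda inequality [13]. The forms that we need are proved below.

## 2. AUXILIARY PROBLEMS AND ERROR BOUNDS

Subtracting a solution of (1) from $F$ and rescaling, we may assume $E=1$, $\|F\|\le1$ and $\psi'(2)=1$. Let $p$ minimize (2), and put
$$N=n+1,\qquad M=\|p\|,\qquad v=\psi'(p-F).$$
Then $v$ is orthogonal to $\mathcal T_n$. Since $\|F-p\|\le M+1$, it suffices to bound $M$, and we assume $M\ge1$. The positive constants $c,C$ in this section never depend on $n$, $F$ or $\psi$.

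Let $\mu$ be the measure $d\psi'$ on $[0,\infty)$, so that $\psi(s)=\int(|s|-b)_+\,d\mu(b)$. Define
$$\Theta(s)=s\langle\psi'(s\cos)\cos\rangle=\frac2\pi\int_0^s\sqrt{s^2-b^2}\,d\mu(b),\qquad T(s)=\int_0^s\sqrt{\frac{s}{s-b+1}}\,d\mu(b).$$
The function $\Theta$ is locally absolutely continuous, and $\Theta'(s)=\frac2\pi\int_0^s s(s^2-b^2)^{-1/2}d\mu(b)$ almost everywhere.

REMARK 1. The following hold for $s\ge1$, $r\ge1$ and $A>0$.

(a) $\frac2\pi\psi'\le\Theta'$, $\;T\le C\Theta'$, and $c\psi'(s)\le T(s)\le\sqrt s\,\psi'(s)$.

(b) $e^sT(s)$ is nondecreasing.

(c) $\Theta(s+r)-\Theta(s)\ge c\sqrt r\,T(s)$.

(d) $\psi'(s+r)-\psi'(s)\le\sqrt{(r+1)/s}\;T(s+r)$.

(e) $A\langle\psi'(A\cos+2)-\psi'(A\cos-2)\rangle\le CT(A+3)$.

Each statement is linear in $\mu$, so it is enough to check it for a point mass at $b$. For (c), use $t/(t-b)\ge s/(r(s-b+1))$ when $b<s\le t\le s+r$. For (e), use that $A\cos\phi$ has density at most $(A(A-|t|))^{-1/2}$ at $t\in(-A,A)$.

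Let $z=e^{iy}$. For $|w|<1$, put $\delta=1-|w|$, let $K_w(y)=(1-|w|^2)/|z-w|^2$, and write $\langle u\rangle_w=\langle K_wu\rangle$. The kernels $K_w$ and $K_{w'}$ are comparable when $|w-w'|\le\delta/2$. Also, $|K_w^{(j)}|\le C\delta^{-j}K_w$ for $j=1,2$.

Let $P(z)=2z^Np$. This is an algebraic polynomial with $P(0)=0$ and $|P|\le2M$ on the unit disc. For $\delta\ge1/N$, let $\zeta=\zeta(w)$ be the unique solution of $\zeta+\bar\zeta w^{2N}=P(w)$. Put
$$A=|\zeta|\le C|P(w)|,\qquad\phi=Ny-\arg\zeta,\qquad p_w=A\cos\phi .$$
Under $\langle\cdot\rangle_w$, the angle $\phi$ has density $1+O(|w|^N)$, and this density lies between two positive constants.

The polynomial $2z^N(p-p_w)$ vanishes at $w$ and, if $w\ne0$, at $1/\bar w$. Hence $K_w(p-p_w)\in\mathcal T_n$. It follows that
$$\langle(p-p_w)\,g\rangle_w=0\tag{6}$$
for $g=v$, and for every bounded function $g$ of $\phi$ that changes sign when $\phi$ increases by $\pi$.

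LEMMA 1. *If $\delta\ge1/N$, then $\langle(p-p_w)^2\rangle_w\le CM^{3/2}$. If, in addition, $w=(1-\delta)e^{iy^\star}$ with $|p(y^\star)|=M$, then*
$$M\le A(w)+CM^{3/4}\log(2N\delta).\tag{7}$$

PROOF. By convexity and (6), $\langle\psi(p-F)\rangle_w\le\langle\psi(p_w-F)\rangle_w$. Therefore
$$\langle\psi((|p|-1)_+)\rangle_w\le\langle\psi(|p_w|+1)\rangle_w.$$
Insert the integral formula for $\psi$. The terms with $b\ge A+1$ vanish on the right, and $\mu([0,1))>0$. Thus some $b<A+1$ satisfies $\langle(|p|-1-b)_+\rangle_w\le\langle(|p_w|+1-b)_+\rangle_w$. After replacing $b$ by $\min(b,A)$, we have
$$\langle(|p|-b)_+-(|p_w|-b)_+\rangle_w\le3 .$$
Subtract (6) with $g=\operatorname{sign}(p_w)1_{\{|p_w|>b\}}$. The new integrand equals $(|p|-b)_+$ where $|p_w|\le b$. Elsewhere it is at least $(b-p\operatorname{sign}p_w)_+$.

Choose $\phi_0\in[0,\pi/2]$ with $A\cos\phi_0=b$. Let $y_j$ be the $2N$ points where $\phi=\phi_0+j\pi$, and put
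$$d_j=(-1)^j(p-p_w)(y_j)=(-1)^jp(y_j)-b,\qquad k_j=K_w(y_j)/(2N).$$
Then $|d_j|\le CM$ and $\sum k_j\le C$. By Bernstein's inequality, $p$ has Lipschitz constant $M$ in $\phi$.

If $\phi_0\le\pi/4$, then $|p_w|\le b$ on the $\phi$-interval of length $\pi/4$ following each node. Integration over these intervals gives $\sum k_j(d_j)_+^2\le CM$. If $\phi_0>\pi/4$, the intervals preceding the nodes give $\sum k_j(-d_j)_+^2\le CM$.

Since $K_w(p-p_w)\in\mathcal T_n$, we have $\sum k_jd_j=0$. In both cases, therefore, $\sum k_j|d_j|\le C\sqrt M$ and $\sum k_jd_j^2\le CM^{3/2}$. The last sum equals $\langle(p-p_w)^2\rangle_w$, because $K_w(p-p_w)^2$ has degree less than $2N$. This proves the first assertion.

If $|w-w'|\le\delta/2$ and $1-|w'|\ge1/N$, the first assertion at both points gives $|\zeta(w)-\zeta(w')|\le CM^{3/4}$. Along the radius, $O(\log(2N\delta))$ such steps lead to $w'=(1-1/N)e^{iy^\star}$. The de la Vallée Poussin kernel that reproduces $\mathcal T_N$ at $y^\star$ is bounded by $CK_{w'}$. Hence $|p-p_{w'}|(y^\star)\le CM^{3/4}$, and (7) follows. ∎

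Taking $w=0$ in (7) gives the preliminary bound $M\le C\log^4(2N)$.

LEMMA 2. *Let $u\in\mathcal T_n$ with $\|u\|\le2M$, and put $U(z)=2z^Nu$. If $|U(w)|\ge1$, then*
$$\sum_{u(y)=0}K_w(y)\le2N+C\delta^{-1}\log(4M).$$

PROOF. Define
$$h(y,\tau)=\log(4M)-\log|U(e^{iy-|\tau|})|=\log(2M)+N|\tau|-\log|u(y+i\tau)|.$$
Then $h\ge0$. Its Laplacian is $2N\,dy$ on the line $\tau=0$, minus $2\pi$ times the counting measure of the zeros of $u$.

Test this identity against $K_w(y)\chi(\tau/\delta)$, where $\chi\ge0$ is a fixed smooth function supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. We obtain
$$\sum_{u(y)=0}K_w(y)\le2N+C\delta^{-2}\int_{|\tau|\le\delta/2}\langle h(\cdot,\tau)\rangle_w\,d\tau .$$
For these $\tau$, the kernel $K_w$ is comparable to $K_{w'}$ with $w'=we^{|\tau|}$. Subharmonicity gives $\langle h(\cdot,\tau)\rangle_{w'}\le\log(4M/|U(w)|)$, which completes the proof. ∎

For the rest of this section, fix $c_0>0$, let $N$ be large, and suppose that
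$$M\ge c_0\log N,\qquad\delta\ge\delta_0:=M^2/N.\tag{8}$$
Constants may now depend on $c_0$. All $o(1)$ terms are uniform in $w$, $F$ and $\psi$.

We need two crude bounds. First, $|v|\le vp+2$ and $\langle vp\rangle=0$. Second, $\langle\psi(p-F)\rangle\le\psi(1)\le1$, while $|p|\ge M-1$ on an interval of length $1/(NM)$. Consequently,
$$\langle|v|\rangle\le2,\qquad\psi'(M-3)\le\psi(M-2)\le CNM\le N^2.\tag{9}$$

Since $v\perp\mathcal T_n$, we can write $v=\operatorname{Re}(z^NV)$ with $V$ in the Hardy space $H^2$. By (9), $|V(w)|\le4/\delta$. Define the analytic function
$$G=\tfrac12PV.$$
Under (8), $|w|^N\le e^{-M^2}$ is smaller than every power of $1/N$. Since $\langle v\bar z^N\rangle_w=\frac12\big(V(w)+\overline{w^{2N}V(w)}\big)$, it follows that
$$G(w)=A\langle ve^{-i\phi}\rangle_w+o(1).\tag{10}$$

LEMMA 3. *Assume (8), and write $A=A(w)$ and $G=G(w)$.*

(a) *If $A\le M-3$, then $|G-\Theta(A)|\le CT(A+3)$.*

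(b) *If $1\le A_1\le M-3$ and $A_1<A$, then*
$$\operatorname{Re}G\ge\frac A{A_1}\Big(\Theta(A_1)-\frac{CT(A_1+3)}{A-A_1}\Big)-o(1).$$

(c) *Fix $\eta>0$ and $k\ge3$. If $\eta M/2\le A\le M-3$, then*
$$|\operatorname{Im}G|\le\Big(\frac2\pi+o(1)\Big)\psi'(A+k)+\frac{C}{\eta k}T(A+3).$$

PROOF. For $0<A_1\le M-3$, put
$$v_1=\psi'(A_1\cos\phi),\qquad h=p-F-A_1\cos\phi,\qquad m=|v-v_1|.$$
Monotonicity of $\psi'$ gives $(v-v_1)h=m|h|$. Remark 1(e) gives $\langle m1_{\{|h|\le2\}}\rangle_w\le CT(A_1+3)/A_1$. Now apply (6) to $g=v-v_1$, using $p-p_w=h+F-(A-A_1)\cos\phi$:
$$(A-A_1)\langle(v-v_1)\cos\phi\rangle_w\ge\langle m(|h|-1)\rangle_w\ge\tfrac12\langle m|h|\rangle_w-\frac{CT(A_1+3)}{A_1}.\tag{11}$$
By (9), $A\langle v_1e^{-i\phi}\rangle_w=(A/A_1)\Theta(A_1)+o(1)$. Together with (10) and (11), this proves (b).

From now on take $A_1=A$; the case $A=0$ is trivial. Then (11) yields
$$\langle m|h|\rangle_w+\langle m\rangle_w\le CT(A+3)/A.\tag{12}$$
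Since $T(A+3)\ge c$, (a) follows from (10) and (12).

For (c), put $\beta=\psi'(A+k)$. On the circle, $2z^Np'(y)=-iNP(z)+izP'(z)$. Multiply by $V$ and take Poisson means of the real parts to get
$$N^{-1}\langle vp'\rangle_w=\operatorname{Im}G+O(|P'(w)||V(w)|/N).$$
Here $|P'(w)|\le CM/\delta$, and (a) gives $|V(w)|\le C\beta/\eta$. By (8), the error term is $o(\beta)$.

Let $\hat v$ be $v$ truncated to $[-\beta,\beta]$. Where $v\ne\hat v$, we have $|h|\ge k$ and $|v-\hat v|\le m$. By (12) and $|p'|\le NM$,
$$N^{-1}\langle|v-\hat v||p'|\rangle_w\le\frac{C}{\eta k}T(A+3).$$

It remains to estimate $\langle\hat vp'\rangle_w$. Let $\Psi$ be the primitive of $\psi'$ truncated in the same way, with $\Psi(0)=0$. Put $\chi_\pm(s)=\frac12(\Psi(s+1)\pm\Psi(s-1))$. Since $\Psi'(p-1)\le\hat v\le\Psi'(p+1)$,
$$|\hat vp'-(\chi_+\circ p)'|\le|(\chi_-\circ p)'|.$$
Integration by parts gives $N^{-1}|\langle(\chi_+\circ p)'\rangle_w|\le C\beta M/(N\delta)=o(\beta)$.

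The function $\chi_-$ increases from $-\beta$ to $\beta$. For each $|t|\le M$, Lemma 2 applies to $u=p-t$, because $|P(w)-2tw^N|\ge1$. Hence
$$\frac1N\langle|(\chi_-\circ p)'|\rangle_w=\frac1{2\pi N}\int\chi_-'(t)\sum_{p(y)=t}K_w(y)\,dt\le\Big(\frac2\pi+o(1)\Big)\beta .$$
Combining these estimates proves (c). ∎

LEMMA 4. *For each $\eta>0$ there is $R\ge1$ with the following property. Suppose $g$ is analytic in the unit disc, $\operatorname{Re}g(0)=0$, and $|\operatorname{Im}g|\le1$ wherever $|\operatorname{Re}g|\le R$. Then $|g'(0)|\le\frac4\pi(1+\eta)$.*

PROOF. Otherwise, take counterexamples with $R\to\infty$. They omit $2i$ and $3i$ and satisfy $|g(0)|\le1$. By Montel's theorem, a subsequence converges locally uniformly. The limit satisfies $|\operatorname{Im}g|\le1$ everywhere, so Schwarz's lemma gives $|g'(0)|\le4/\pi$. This is a contradiction. ∎

THEOREM 1. *Let $0\le\kappa<1$ and $0<\lambda\le1$. Assume (A1), (A2), and $\frac2\pi\psi'\le\lambda\Theta'$ almost everywhere on $(0,\infty)$. Then*
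$$\Lambda_n(\psi,E,\kappa)\le\Big(\frac2\pi\lambda(1-\kappa)+o(1)\Big)\log n,$$
*where $o(1)$ depends only on $n$, $\kappa$ and $\lambda$. The value $\lambda=1$ is always admissible. For $\psi=|s|^q$ with $q>1$, the value $\lambda=m_{q-1}$ is admissible.*

PROOF. The formula for $\Theta'$ shows that $\lambda=1$ is admissible. For $|s|^q$ we have $\Theta'=qm_q\psi'$, and $qm_qm_{q-1}=2/\pi$.

We may assume $M\ge c_0\log N$ with $c_0=\lambda(1-\kappa)/\pi$, since otherwise there is nothing to prove. Fix a small $\eta>0$, and take $R$ from Lemma 4.

*Selection of levels.* By Remark 1(a),(b) and (9), the function $s+\log T(s)$ is nondecreasing and increases by at most $CM$ on $[\eta M,(1-\eta/2)M]$. The rising sun lemma therefore gives a constant $\Gamma$, depending on $\eta$, and a set $S\subset[\eta M,(1-\eta)M]$ of measure at least $(1-3\eta)M$, such that
$$T(s+r)\le e^{\Gamma r}T(s)\qquad(s\in S,\ 0\le r\le\eta M/2).$$
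For $s\in S$ and fixed $r\ge1$, Remark 1(b),(d) now give
$$T(t)\le C_{r,\eta}T(s)\quad(|t-s|\le r),\qquad\psi'(s+r)=\psi'(s)+o(T(s)).\tag{13}$$
Put $\omega(s)=\frac2\pi\psi'(s)+\eta T(s)$. Then $\omega(s)\ge2/\pi$ and $\eta T(s)\le\omega(s)\le CT(s)$.

*The range of $G$.* We claim that for $s\in S$ and $|w|\le1-\delta_0$,
$$|\operatorname{Re}G(w)-\Theta(s)|\le R\omega(s)\quad\Longrightarrow\quad|\operatorname{Im}G(w)|\le\omega(s).\tag{14}$$
We choose large constants $r_0$, $r$ and $k$, in this order and independently of $s$, $N$, $F$ and $\psi$. By Remark 1(c), choose $r_0$ so that $\Theta(s+r_0)\ge\Theta(s)+2R\omega(s)$. There are three cases.

(i) $A\ge s+r$. Apply Lemma 3(b) with $A_1=s+r_0$. For large $r$, (13) gives $\operatorname{Re}G>\Theta(s)+R\omega(s)$. The hypothesis of (14) fails.

(ii) $A\le s-r$. Put $X=\Theta(s)-\Theta(A)>0$. Lemma 3(a) and Remark 1(c) give $|G-\Theta(A)|\le Cr^{-1/2}X$. For large $r$, it follows that $\operatorname{Re}G\le\Theta(s)-X/2$. The hypothesis of (14) then implies $X\le2R\omega(s)$. Hence $|\operatorname{Im}G|\le2Cr^{-1/2}R\omega(s)\le\omega(s)$.

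(iii) $|A-s|<r$. By (13), we can choose $k$ so that the last term in Lemma 3(c) is at most $\eta T(s)/2$. The first term is at most $\frac2\pi\psi'(s)+o(T(s))$. Thus $|\operatorname{Im}G|\le\omega(s)$.

This proves (14).

*Growth along a radius.* Put $\rho=1-\delta_0$. Parametrize the radius through $e^{iy^\star}$ by $t=\log\frac{\rho+|w|}{\rho-|w|}$. Apply Lemma 4 to $(G-\Theta(s))/\omega(s)$, composed with a conformal map of the unit disc onto $\{|w|<\rho\}$. This gives
$$|dG/dt|\le\tfrac2\pi(1+\eta)\,\omega(s)\qquad\text{whenever }\operatorname{Re}G=\Theta(s),\ s\in S.\tag{15}$$

Let $w_1$ and $w_2$ be the points of this radius with $\delta=N^{-\kappa}$ and $\delta=2\delta_0$. Their distance in $t$ is at most $(1-\kappa)\log N+C$.

The bound on $J$ gives $\langle\psi(p-F)\rangle_{w_1}\le C\psi(1)$. Since $\psi(s)\ge\psi(1)(|s|-1)$, we obtain $\langle|p|\rangle_{w_1}\le C$, and so $A(w_1)\le C$. By (7), $A(w_2)\ge M-o(M)$. Cases (i) and (ii) show that $\operatorname{Re}G$ takes every value $\Theta(s)$, $s\in S$, between $w_1$ and $w_2$.

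Finally, $\omega\le(\lambda+C\eta)\Theta'$ by Remark 1(a). A change of variables and (15) give
$$(1-\kappa)\log N+C\ge\frac{\pi}{2(1+\eta)}\int_S\frac{\Theta'(s)}{\omega(s)}\,ds\ge\frac{\pi(1-3\eta)M}{2(1+\eta)(\lambda+C\eta)}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## 3. A CONSTRUCTION OF EXTREMAL DATA

We now construct data that attain the bounds of Theorem 1. The polynomial $p$ is chosen first, and $F$ is then fitted to it. Again $E=1$, but $\psi$ is now fixed and constants may depend on it. Put
$$L=\log N,\qquad\sigma=L^{-1/2},\qquad t=\log|\cot(y/2)|.$$
A function of $t$ is regarded as an even function of $y$, and a tilde denotes its conjugate function.

**Construction Procedure**

STEP 0. Fix $\gamma>0$, $b\in(0,1)$, and $0<\eta<(1-\kappa)/5$.

STEP 1. Choose a smooth $\vartheta(t)$ with $0\le\vartheta'\le1$, each of whose derivatives is bounded independently of $N$, such that
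$$\vartheta=-\eta L\ \text{ for }t\le(\kappa+2\eta)L,\qquad\vartheta=(1-\kappa-5\eta)L\ \text{ for }t\ge(1-\eta)L.$$
Call $t\le(\kappa+2\eta)L$ the *outer region*, and its complement the *inner region*.

STEP 2. Set $A=(\gamma/\sigma)\log(1+e^{\sigma\vartheta})$ and $B=\sqrt{A^2+b^2}$.

STEP 3. Choose $D(t)$ so that $\log D$ increases smoothly from $-L$ to $0$ on $[(\kappa+\eta)L-1,(\kappa+\eta)L]$, with derivatives of size $O(L)$, and is constant on either side.

STEP 4. Set $\beta=\widetilde{\log A}$ and $Q=Ae^{i\beta}$, and define the even polynomial
$$p=\operatorname{Re}\Big(\bar z^N\sum_{j=1}^N\hat Q(j)z^j\Big)\in\mathcal T_n .$$

END of Procedure.

Call a function *slow* if its $j$th derivative in $y$ is $O(L^{C_j}N^{(1-\eta)j})$ for each $j\ge0$. Call a quantity *negligible* if it is $O(N^{-r})$ for every $r$.

LEMMA 5.

(a) *The functions $A,B,D$, their logarithms, and the conjugates of these logarithms are slow. Uniformly, $p=A\cos(Ny-\beta)+o(1)$. In particular, $p=o(1)$ in the outer region, and $p(0)\ge\gamma(1-\kappa-5\eta)L-o(1)$.*

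(b) *Put $\theta=\min(\sigma,\gamma/A)$. Both $|\widetilde{\log A}|$ and $|\widetilde{\log B}|$ are at most $(\pi/2+o(1))\theta$. In the inner region, $\widetilde{\log D}=O(LN^{-\eta})$.*

(c) *For fixed $k>0$, we have $B-A+kB\theta\le\max(b,k\gamma)+o(1)$.*

(d) *Let $\phi(y)-Ny$ be slow. Let $\Upsilon(y,\phi)$ be real, continuous, periodic in both variables, and slow in $y$ uniformly in $\phi$. Suppose that its mean in $\phi$ is zero, and that its first harmonic in $\phi$, evaluated at $\phi(y)$, equals $\operatorname{Re}(z^NV)$ with $V\in H^2$. Then the Fourier coefficients of $\Upsilon(y,\phi(y))$ of order at most $n$ are uniformly negligible.*

PROOF. (a) The functions of $t$ vary only where $|\sin y|\ge cN^{\eta-1}$, so they are slow. Conjugation preserves slowness, since
$$\|\tilde h\|\le C(L\|h\|+\|h'\|/N).$$
Thus $Q$ is slow and has no negative frequencies, and its Fourier tail beyond $N$ is negligible. Moreover, $A=o(1)$ in the outer region, while $A=O(L)$ on the inner region, which has measure $O(N^{-2\eta})$. Hence $|\hat Q(0)|\le\langle A\rangle=o(1)$.

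(b) The conjugate of $1_{\{t>\tau\}}$ has modulus $\frac1\pi\log\coth(|t-\tau|/2)$. Superposition gives Bode's estimate
$$|\tilde h|\le\frac1\pi\int|h'(\tau)|\log\coth\frac{|t-\tau|}2\,d\tau.\tag{16}$$
This kernel, including the factor $1/\pi$, has integral $\pi/2$ and is $O(e^{-|t-\tau|})$ at infinity. Differentiation in $t$ gives
$$0\le(\log B)'\le(\log A)'\le\theta.$$
In particular, $\theta(\tau)\le e^{\sigma|t-\tau|}\theta(t)$. All three bounds now follow from (16).

(c) If $A\le\sigma^{-1/2}$, then $B\theta=o(1)$ and $B-A\le b$. Otherwise $B-A=o(1)$ and $B\theta\le\gamma+o(1)$.

(d) The first harmonic is orthogonal to $\mathcal T_n$. For $|j|\ge2$ and $|l|\le n$, the phase $j\phi(y)-ly$ has derivative at least $|j|N/3$ in modulus. After $r$ integrations by parts, the $j$th harmonic contributes $O(L^{C_r}(|j|N^\eta)^{-r})$ to the $l$th coefficient. Sum over $j$, using Fejér means in $\phi$. ∎

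THEOREM 2. *Let $\psi$ be given by (3), with fixed $0<\varepsilon\le\alpha$, $E>\alpha-\varepsilon$ and $0\le\kappa<1$. Then*
$$\Lambda_n(\psi,E,\kappa)\sim\frac2\pi(1-\kappa)\log n .$$
*The lower bound is approached by even $C^\infty$ functions $F$ for which (2) has a unique minimizer $p$, with $\|(F-p)'\|=O(n\log n)$.*

PROOF. Theorem 1 gives the upper bound. For the lower bound, scale to $E=1$ and put $a=\alpha-\varepsilon$. Then $\psi'$ vanishes on $[0,a]$, has slope $1/(2\varepsilon)$ on $[a,a+2\varepsilon]$, and equals $1$ afterwards. Apply the Procedure with $\gamma<2/\pi$ and $a<b<\min(1,a+2\varepsilon)$.

Choose an odd, nondecreasing, smooth function $H$ that fixes each of the points $\pm a$, $\pm(a+2\varepsilon)$ and is constant near each of them. Let it be the identity outside small neighbourhoods of these points, in particular near $b$. We can arrange that
$$\sup_s|H(s)-s|<1-\max(b,\pi\gamma/2).\tag{17}$$
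Then $\chi=\psi'\circ H$ is smooth, and $\chi'$ has compact support.

Let $W(B)=2\langle\chi(B\cos)\cos\rangle$. For $B\ge b$, we have $W(B)\ge W(b)>0$ and $0\le W'(B)\le C/B^2$. Hence $\log W(B)$ is slow, and its $t$-derivative is at most $C\sigma/B$. By (16), its conjugate is $O(\sigma/B)$. Define
$$\phi=Ny+\widetilde{\log(DW(B))},\qquad\xi=B\cos\phi,$$
$$v_0=D\chi(\xi),\qquad e_0=H(\xi)-2\varepsilon(1-D)\chi(\xi).$$
Where $D<1$, we have $|H(\xi)|\le b+o(1)<a+2\varepsilon$. It follows that $\psi'(e_0)=v_0$ everywhere.

The first harmonic of $v_0$ in $\phi$ is $DW(B)\cos\phi$, which has the form $\operatorname{Re}(z^NV)$ with $V\in H^2$. By Lemma 5(d), the coefficients of $v_0$ up to order $n$ are negligible.

In the outer region, $|p-e_0|\le b+o(1)$. In the inner region, $e_0=H(\xi)$, and Lemma 5(a)–(c) gives
$$|p-\xi|\le B-A+\tfrac\pi2B\theta+o(1)\le\max(b,\pi\gamma/2)+o(1).$$
By (17), $\|p-e_0\|\le1-c$ for large $N$.

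We next make the orthogonality exact. Choose a compact interval $I\subset(a,b)$ on which $H$ is the identity. Let $\rho\ge0$ be a smooth even function, supported in $\pm I$ and equal to $1$ on a subinterval of $I$. On every arc of length $4\pi/N$, the function $|\xi|$ passes between $0$ and $b$. Since $|\xi'|\le CNL$, the arc contains an interval $Z$ of length $c/(NL)$ on which $\rho(\xi)=1$.

Given $u\in\mathcal T_n$, take such an arc containing a maximum point of $|u|$. Interpolate $u$ by an algebraic polynomial at $40$ equally spaced points of $Z$. The remainder formula and Bernstein's inequality give
$$\|u\|\le CL^{39}\max_Z|u|+\frac{(4\pi)^{40}}{40!}\|u\|.$$
The last coefficient is less than $1/2$. Using Bernstein's inequality again, we obtain $\langle\rho(\xi)u^2\rangle\ge N^{-2}\|u\|^2$ for large $N$.

Consequently, there is a unique $u\in\mathcal T_n$ with $v_0+\rho(\xi)u\perp\mathcal T_n$. It is even, and $\|u\|$ is negligible. Set
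$$e=e_0+2\varepsilon\rho(\xi)u,\qquad F=p-e.$$
Where $\rho(\xi)\ne0$, we have $a+c/N\le|e_0|\le b$. Hence $\psi'(p-F)=v_0+\rho(\xi)u\perp\mathcal T_n$, and $p$ minimizes (2). It is the only minimizer, because $\psi''(e(y))>0$ on an open set of $y$.

The function $F$ is smooth and even, with $\|F\|\le1$ and $\|e'\|=O(NL)$. Where $D=1/N$, we have $\psi(e)=O(N^{-2})$. The remaining set has measure $O(N^{-\kappa-\eta})$, and $\psi(e)=O(L)$ there. Thus $J\le n^{-\kappa}\psi(1)$ for large $n$. Finally,
$$\|F-p\|\ge\gamma(1-\kappa-5\eta)L-2.$$
Let $\gamma\uparrow2/\pi$ and $\eta\downarrow0$. ∎

REMARK 2. In these examples $\alpha-\varepsilon<\alpha^\star\le E$, and $E$ may be fixed as close to $\alpha-\varepsilon$ as desired. Moving the level closer to the optimal value therefore does not lower the constant. At the minimizer, the bound $M_1$ of [1] is $O(n\log n)$, so Lemma 2 of [1] applies once $J\le c/(n\log n)$. Theorem 2 gives the exact asymptotic loss for every tolerance $n^{-\kappa}$ with $\kappa<1$. It does not conflict with the convergence result of [1], in which $n$ is fixed and the tolerance tends to zero.

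THEOREM 3. *Let $\psi(s)=|s|^q$, with fixed $1<q<\infty$ and $0\le\kappa<1$. Then*
$$\Lambda_n(\psi,E,\kappa)\sim\frac2\pi m_{q-1}(1-\kappa)\log n=\frac{2\,\Gamma(q/2)}{\pi^{3/2}\,\Gamma((q+1)/2)}(1-\kappa)\log n.$$
*The lower bound is approached by even continuous functions $F$.*

PROOF. The upper bound is again Theorem 1. Apply the Procedure with $b=1/2$ and
$$\gamma<\frac2\pi m_{q-1}=\frac4{\pi^2qm_q}.$$
Let $g(s)=|s|^{q-1}\operatorname{sign}s$, and note that $\langle g'(\cos)|\sin|\rangle=2/\pi$. We can therefore choose a continuous, odd, periodic function $S$, vanishing near the zeros of the cosine, such that
$$\langle S\,g'(\cos)\sin\rangle=m_q,\qquad\tfrac\pi2q\gamma\|S\|<1.$$
Indeed, $S$ can be taken as an approximation of $\frac\pi2m_q\operatorname{sign}\sin$. Define
$$\phi=Ny-\beta+(q-1)\widetilde{\log D},\qquad\tau=\beta+(q-1)\widetilde{\log B},$$
$$v_0=(DB)^{q-1}\big[\cos\tau\;g(\cos\phi)-\sin\tau\;S(\phi)g'(\cos\phi)\big].$$
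The mean of $v_0$ in $\phi$ is zero. Its first harmonic is $2m_q(DB)^{q-1}\cos(\phi+\tau)$, and
$$\phi+\tau=Ny+(q-1)\widetilde{\log(DB)}.$$
Thus Lemma 5(d) applies. Subtract from $v_0$ its negligible Fourier sum of order $n$, call the result $v$, and put $e=g^{-1}(v)$ and $F=p-e$. Since $g(p-F)=v\perp\mathcal T_n$, the polynomial $p$ is the unique minimizer of (2).

By Lemma 5(b), $|\tau|\le(\pi q/2+o(1))\theta$. Taylor's formula on the support of $S$, and homogeneity elsewhere, give
$$g^{-1}(v_0)=DB\big(\cos\phi-\tau S(\phi)+O(\tau^2)\big).$$
As $g^{-1}$ is locally Hölder continuous with polynomially growing constants, $e$ differs from this function by a negligible amount. Also, $B\tau^2=o(1)$.

In the outer region, $|F|\le b+o(1)$. In the inner region, Lemma 5(a)–(c) gives
$$|F|\le B-A+B|\tau|\|S\|+o(1)\le\max\big(b,\tfrac\pi2q\gamma\|S\|\big)+o(1).$$
Hence $\|F\|\le1$ for large $N$. As before, $J=O(N^{-q}+L^qN^{-\kappa-\eta})\le n^{-\kappa}$. The proof ends with the lower bound for $p(0)$ in Lemma 5(a). ∎

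## 4. EXAMPLES

Two examples show what these results mean for approximation by algebraic polynomials of degree $n$, the setting of Example 1 in [1]. We take the interval to be $[-1,1]$.

EXAMPLE 1. Substitute $s=\cos y$ before forming the auxiliary cost function. The minimax problem is unchanged, and the integral is taken with respect to $ds/\sqrt{1-s^2}$.

For even $F$, symmetrization and convexity show that a minimizer among cosine polynomials is also a minimizer in $\mathcal T_n$. All functions $F$ and $p$ constructed in Section 3 are even. Hence (5a)–(5c) hold for algebraic polynomials with this weight.

EXAMPLE 2. If the integral is taken with respect to $ds$, as in [1], the loss can be linear in $n$. Let $\psi$ be given by (3), and suppose that $\beta:=\alpha+\varepsilon<E$. Fix $0<\gamma<(E-\beta)/2$, and let $U_j$ be the Chebyshev polynomials of the second kind.

The function $\operatorname{sign}U_{n+1}$ is orthogonal to all polynomials of degree at most $n$. Form $e$ from $\beta\operatorname{sign}U_{n+1}$ by replacing its $n+1$ jumps with linear ramps of half-width $h$ and variable centres. The moments of $\psi'(e)$ up to order $n$ are polynomials in $h$ and the centres. At $h=0$ and the original centres they vanish, and their Jacobian in the centres is a Vandermonde matrix up to nonzero column factors. For small $h>0$, the implicit function theorem therefore gives centres for which all these moments vanish.

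Let $p=\gamma U_{n-1}$. Since $|U_{n+1}-U_{n-1}|\le2$, for small $h$ we have $|p|<E-\beta$ on the ramps and $p\operatorname{sign}e>\beta-E$ elsewhere. Let $F$ be $p-e$ truncated to $[-E,E]$. Truncation occurs only off the ramps, where it increases $|p-F|$ without changing its sign. Hence $\psi'(p-F)=\psi'(e)$.

Thus $p$ is a minimizer. It is unique, since $\psi''(e)>0$ on part of each ramp. The function $F$ is continuous and $\alpha^\star\le E$, yet
$$\|F-p\|\ge p(1)-E=\gamma n-E .$$

## 5. CONCLUSION

For the trigonometric minimax problem, no even, convex, continuously differentiable penalty with $J>0$ loses more than a factor $(2/\pi+o(1))\log n$. With fixed parameters, the auxiliary cost function of [1] attains this bound in the worst case, while the $L_q$ method has the smaller constant $\frac2\pi m_{q-1}$. A tolerance $n^{-\kappa}$ on the normalized auxiliary cost, $0\le\kappa<1$, multiplies these constants by exactly $1-\kappa$. The same results hold for algebraic polynomials with the Chebyshev weight. With the unweighted integral and $\alpha+\varepsilon<E$, the loss can be of order $n$.
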